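# A Johnson–Lindenstrauss Lemma for Mutual Information at Finite Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable estimators of mutual information (MI) often compress high-dimensional data by random projection or locality sensitive hashing (LSH). We determine how much MI such a code retains when noise is added to it. Call $I(U;\sqrt t\,X+Z)$, with $Z$ standard Gaussian, the MI at resolution $t$. Let $X$ be any random unit vector, in any dimension, and let $U$ be any other random variable. We prove that a noisy Gaussian projection to
$$m=O\big(t/\epsilon+\epsilon^{-2}\log(2/\delta)\big)$$
dimensions retains, on average over the matrix, an MI between those at resolutions $(1-\epsilon)t$ and $(1+\epsilon)t$, up to an additive $\delta$. For small $\epsilon$, $\delta\le\epsilon t$ and large dimension, no random linear map can avoid the term $t/\epsilon$. The theorem extends to one-bit projections, and to the unit ball if the noise equalizes the norms. For an arbitrary LSH family with sufficiently noisy bits, we prove the same bounds with the Gaussian noise placed in the feature space of the collision probability. As an application, an ensemble of dependence graphs estimates the MI of bounded data, up to these distortions, in linear time and with a mean squared error $O(1/N)$ whose constant does not depend on the dimension.

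## 1. Introduction

Mutual information measures statistical dependence without reference to a model, and it is widely estimated from data. Nearest neighbor estimators [2] are popular, and related estimators of entropy are efficient when the density is smooth enough relative to the dimension [3]. Noshad, Zeng and Hero [1] proposed a linear-time alternative, the ensemble dependence graph estimator (EDGE). It hashes each variable and computes the MI from the collision counts. Their analysis concerns a grid hash in fixed dimension. For high-dimensional data they suggest SimHash [4] or quantized stable projections [5], but do not analyze them. This leaves open how much of the MI survives such a hash.

For distances, the corresponding question is answered by the Johnson–Lindenstrauss lemma [6]. In this paper we answer it for information. Some notion of resolution is needed, because a generic noiseless projection is injective on any finite set. We measure resolution by Gaussian noise. We then show that a short noisy code is as informative as the full noisy vector, and no more informative, up to a factor $1\pm\epsilon$ in the noise variance and an exponentially small additive error. One random code has this property for all bounded data distributions and all target variables.

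The question also arises in the study of deep networks. Shwartz-Ziv and Tishby [7] reported that hidden layers compress their input during training. Saxe et al. [8] disputed this for ReLU networks, using estimates based in part on Gaussian noise, while the hash-based estimates of [1] did show compression. Such conclusions are known to depend on the estimator [9, 10]. Our results give conditions under which hashing and Gaussian noise measure the same thing, and examples in which they do not.

The contributions are the following.

- For data in the unit ball, we prove two-sided bounds on the MI carried by noisy Gaussian projections, with or without quantization. The number of projections is linear in the resolution. It does not depend on the dimension, the size of the support or the target variable.
- For linear maps on the high-dimensional sphere, we show that the dependence $t/\epsilon$ is optimal.
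- We show that the information in any sufficiently noisy binary LSH code is determined, up to the same distortions, by its collision probability.
- We construct a linear-time dependence graph estimator for these quantities, with a dimension-free error bound.

Section 2 defines MI at a given resolution and recalls the dependence graph. Section 3 states the results on hash codes, and Section 4 gives the ensemble estimator. Section 5 contains examples. The proofs are in the appendices.

## 2. Mutual Information

Random variables take values in standard Borel spaces, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. The vectors $Z,Z'$ are standard Gaussian and independent of everything else.

**Definition (MI at resolution $t$).** For random vectors $X,Y$ and a random variable $U$, let
$$I_t(U;X):=I(U;\sqrt t\,X+Z),\qquad J_t(X;Y):=I(\sqrt t\,X+Z;\sqrt t\,Y+Z').$$

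The variable $U$ may be a class label, another vector, or $X$ itself. Both quantities increase to the ordinary MI as $t\to\infty$.

Independent observations at resolutions $t_1$ and $t_2$ are together equivalent to one at resolution $t_1+t_2$, since a weighted sum of them is sufficient. Also $I_s(X;X)\le s/2$ when $\|X\|\le1$. For such $X$ it follows that
$$0\le I_{t'}(U;X)-I_t(U;X)\le (t'-t)/2,\qquad t'\ge t.\tag{1}$$

Suppose that $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ for a bounded map $\Psi$ into a separable Hilbert space. We write $I_t^K(U;X):=I_t(U;\Psi(X))$, where the noise is added to each coordinate in an orthonormal basis. This quantity depends on $\Psi$ only through $K$.

### 2.1 Dependence Graphs

Suppose that each of $n$ sample pairs has been mapped to a pair of codewords. Let $N_i$, $M_j$ and $N_{ij}$ count the samples whose first codeword is $i$, whose second codeword is $j$, and both. The dependence graph [1] is the bipartite graph joining $i$ to $j$ when $N_{ij}>0$. Its base estimator of Shannon MI is
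$$\widehat I:=\sum_{N_{ij}>0}\frac{N_{ij}}n\log\frac{nN_{ij}}{N_iM_j}.\tag{2}$$
As $n$ grows, it converges to the MI between the two codewords. That limit is the subject of the next section.

## 3. The Information in a Hash Code

### 3.1 Assumptions

We distinguish the *seed* $W$ of a code, which specifies the hash functions and is known to the observer, from its *noise*, which is not.

**A1.** The seed and the noise are independent of each other and of the data. Codes for different variables are drawn independently.

**A2.** The data vectors lie in the unit ball of a Euclidean space of any dimension.

Assumption A1 is in force throughout. Assumption A2 is not needed in Section 3.4. We assume nothing about densities or smoothness.

### 3.2 The Projection Code

Let $w_1,\dots,w_m$ be independent $N(0,I_d)$ vectors, and let $b_1,\dots,b_m$ be i.i.d. dithers with any law, independent of the $w_i$. These form the seed. For $0<\beta<1$ and a measurable quantizer $q$, define $S=(S_1,\dots,S_m)$ by
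$$S_i:=q\Big(\sqrt\beta\,w_i\cdot X+\sqrt{1-\beta\|X\|^2}\,Z_i,\ b_i\Big).\tag{3}$$
The noise level is chosen so that the first argument of $q$ has variance one for every value of $X$.

The *efficiency* of the quantizer is
$$\kappa:=\mathbb E\big[\mathbb E[y\mid q(y,b),b]^2\big],$$
where $y\sim N(0,1)$ is independent of the dither $b$. We assume $\kappa>0$. Three cases are of interest:

- Without quantization, $\kappa=1$.
- For $q=\operatorname{sign}(y)$, which is noisy SimHash, $\kappa=2/\pi$.
- For the floor hash $\lfloor(y+b)/\ell\rfloor$ with $b$ uniform on $[0,\ell]$, linear estimation gives $\kappa\ge(1+\ell^2/12)^{-1}$.

### 3.3 Distortion Bounds

The main result is proved in Appendix A.

**Theorem 3.1.** *Assume A1–A2. Let $0<\epsilon\le1$ and $\beta\le c\kappa\epsilon$, and put $t:=\kappa\beta m$ and $\delta:=Ce^{-c\kappa^2\epsilon^2m}$. For every dimension and every joint law of $(U,X)$, the code (3) satisfies*
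$$I_{(1-\epsilon)t}(U;X)-\delta\ \le\ I(U;S\mid W)\ \le\ I_{(1+\epsilon)t}(U;X)+\delta.\tag{4}$$
*If $S'$ is such a code for $Y$, with seed $W'$, then*
$$J_{(1-\epsilon)t}(X;Y)-2\delta\ \le\ I(S;S'\mid W,W')\ \le\ J_{(1+\epsilon)t}(X;Y)+2\delta.\tag{5}$$

For unit vectors this takes the familiar form.

**Corollary 3.2.** *Let $t>0$ and $0<\epsilon,\delta\le1$. Let $W$ be an $m\times d$ standard Gaussian matrix with*
$$m\ge C\big(t/\epsilon+\epsilon^{-2}\log(2/\delta)\big).$$
*If $\|X\|=1$ almost surely, then (4) holds for $S=\sqrt{t/m}\,WX+Z$ and every $U$.*

These bounds average over the seed. The next theorem, proved in Appendix B, concerns a single draw.

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that $\epsilon\le1/3$, $m\ge2/\epsilon$ and $I(U;X)\le I_0$, where $I_0\ge1$. Let $\mathcal I$ be the MI between $U$ and $S$ for the realized seed. For $0<\eta<1$, with probability at least $1-\eta$,*
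$$I_{(1-3\epsilon)t}(U;X)-\delta'\le\mathcal I\le I_{(1+3\epsilon)t}(U;X)+\delta',$$
*where*
$$\delta'=Ce^{-c\kappa^2\epsilon^2m}+C\sqrt{\frac{t\,I_0\log m}{\kappa\epsilon\eta\, m}}.$$

For a label with a bounded number of values and fixed accuracy, a single matrix with $O(t\log t)$ rows therefore suffices when $t$ is large.

The term $t/\epsilon$ is necessary even for $U=X$. The proof is in Appendix C.

**Theorem 3.4.** *Let $0<\epsilon<1/60$, $\delta\le\epsilon t$ and $d\ge d_0(t,\epsilon)$. Let $W$ be a random $m\times d$ matrix with any distribution. Suppose that $S=WX+Z$ satisfies (4), with $U=X$, for every law of $X$ on the unit sphere. Then $m\ge t/(240\epsilon)$.*

### 3.4 Various LSH Functions

Let $h$ be a jointly measurable random function from an arbitrary data space to $\{-1,1\}$, and put
$$K(x,x'):=\mathbb E[h(x)h(x')].$$
A feature map for $K$ sends $x$ to the random variable $h(x)$, viewed in $L^2$ of the seed.

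Any hash $h_0$ with countably many values gives such an $h$, by composition with an independent uniformly random map to $\{-1,1\}$. This is the second-level hash of [1] with two buckets, a device also found in [4]. Then $K(x,x')=\mathbb P(h_0(x)=h_0(x'))$ is the collision probability. The grid hash, the stable projection hashes and MinHash are all covered.

Draw independent copies $h_1,h_2,\dots$ as the seed. The code has bits $S_i=\xi_ih_i(X)$, where the noise variables $\xi_i$ are i.i.d. signs with mean $a\in(0,1]$.

**Theorem 3.5.** *Under A1, the following hold for every such family and every joint law of $(U,X)$.*

*(a) If the number of bits is Poisson with mean $\lambda$, independent of everything else, and $a<1$, then*
$$I^K_{a^2\lambda}(U;X)\le I(U;S\mid W)\le I^K_{a^2\lambda/(1-a^2)}(U;X).$$

*(b) If there are exactly $m$ bits and $a^2\le\epsilon/4$ with $\epsilon\le1$, then (4) holds with $I^K$ in place of $I$, $t=a^2m$ and $\delta=16e^{-\epsilon^2m/256}$.*

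*(c) If the number of bits is Poisson with mean $\lambda$ and there is no noise ($a=1$), then for $0<\eta\le1/2$,*
$$I^K_\lambda(U;X)\le I(U;S\mid W)\le I^K_{\lambda/(2\eta)}(U;X)+\lambda H_b(\eta),$$
*where $H_b$ is the binary entropy function. For SimHash on unit vectors, also $I(U;S\mid W)\ge I_{2\lambda/\pi}(U;X)$.*

By (b), two noisy hash families with the same collision probability retain the same information about every target, up to the stated distortions. Without noise, (c) places the code between resolutions $\lambda$ and $\lambda^2\log^2\lambda$, with an additive error that tends to zero. Section 5 shows that the quadratic gap can occur.

### 3.5 Comparison to Other Methods

The classical lemma [6] preserves the distances among $n$ points with $O(\epsilon^{-2}\log n)$ dimensions. The entropic Kneser–Poulsen theorem of Aishwarya and Li [11] says that a contraction cannot increase $I_t(X;X)$. Together they control the case $U=X$, with a dimension that grows with the size of the support. For a general $U$, the MI is a difference of two such terms, and separate bounds on them need not determine it.

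Replica formulas give the limiting MI of Gaussian measurements and of random multilayer networks with i.i.d. inputs [12–14]. They apply to measurements of constant strength, which Theorem 3.1 does not. Their error is $o(m)$, however, so they do not determine the information about a label of bounded entropy.

Channel universality results [15, 16] replace weak measurements by Gaussian ones with the same Fisher information, at the price of an additive error for each measurement. In our setting, a purely additive comparison requires $m\gg t^2$ (Section 5). We obtain a linear number of measurements by charging the errors to the resolution. Channel simulation [17] also gives short descriptions of a noisy vector, but through a purpose-built nonlinear encoder.

Our proof uses the less-noisy order of Körner and Marton [18], its characterization through $\chi^2$ divergence by Makur and Polyanskiy [19], and the replacement of one observation at a time, as in [20]. Lemma A.1 is a continuous-time form of these ideas, close to the I-MMSE relation [21], and Theorem 3.5 follows from it quickly.

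The main new step is the upper bound in Theorem 3.1. A projection is sensitive to all higher moments of the data. We show that this extra information is dominated by occasional Gaussian observations whose total resolution is, with high probability, at most $\epsilon t/2$.

## 4. Ensemble Dependence Graph Estimator

Let $N\ge81$ i.i.d. pairs be given. Put $L=\lfloor\frac12\log_2N\rfloor$. For each $l=1,\dots,L$, form $n_l=\lfloor N2^{-3l/2}/3\rfloor$ batches of $2^l$ samples, with all batches disjoint.

Each batch receives fresh seeds, and each sample receives fresh noise. In a batch, compute (2) from all the samples and subtract the average of (2) over the two halves of the batch. Let $\overline\Delta_l$ be the mean of these differences at level $l$, and define
$$\widehat I_{\rm ens}:=\sum_{l=1}^L\overline\Delta_l .$$
This is the antithetic multilevel construction of [22, 23], applied to dependence graphs.

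**Theorem 4.1.** *For any $m$-bit codes satisfying A1, and every law of $(X,Y)$,*
$$\mathbb E\big(\widehat I_{\rm ens}-I(S;S'\mid W,W')\big)^2\le C\,16^m/N.$$
*In particular, assume A2 and let $t>0$ and $0<\epsilon,\delta\le1$. Use noisy SimHash with $m=\lceil C(t/\epsilon+\epsilon^{-2}\log(2/\delta))\rceil$ and $\beta=\pi t/(2m)$. Then the estimated quantity lies in*
$$\big[J_{(1-\epsilon)t}(X;Y)-\delta,\ J_{(1+\epsilon)t}(X;Y)+\delta\big],$$
*and the estimator takes $O(Nm(d_X+d_Y))$ operations, where $d_X$ and $d_Y$ are the dimensions.*

The proof is in Appendix D. For fixed $\epsilon$ and $\delta$, the constant is exponential in $t$ and free of the dimension. Exponential dependence on $t$ is unavoidable (Section 5).

Parametric rates for Gaussian-smoothed information are also available from plug-in methods [24] and nested Monte Carlo [23], which use the raw samples. The estimator above sees only $m$ bits of each vector.

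## 5. Examples

Let $\Theta$ be uniform on the unit sphere in $\mathbb R^d$. We use the fact, proved in Appendix C, that for fixed $t$ the law of $\sqrt t\,\Theta+Z$ approaches that of $Z$ in relative entropy as $d\to\infty$.

**The distortion belongs in the resolution.** Take $U=X=\Theta$. Then $I_t\to t/2$, while the code of Corollary 3.2 carries at most $\frac m2\log(1+t/m)$. For $m\ge t$ the difference is of order $t^2/m$.

**Norms must be equalized.** Let $U\in\{0,1\}$ be a fair bit and $X=U\Theta$. Then $I_t(U;X)\to0$. The plain projection $\sqrt{t/m}\,WX+Z$ has conditional law $N(0,(1+Ut/m)I_m)$ given $U$. Its norm reveals $U$ whenever $t\le m\ll t^2$. Thus Corollary 3.2 is false on the ball, and the variable noise level in (3) repairs it.

**Noiseless hashes can see much more.** On $\{-1,1\}^d$, let $h$ read a random coordinate, so that $\Psi(x)=x/\sqrt d$. Given a fair bit $U$, let the coordinates independently equal $-1$ with probability $Ur$, where $r=10/\lambda$ and $\lambda\ge10$. As $d\to\infty$, a noiseless code of Poisson length $\lambda$ determines $U$ with error probability at most $e^{-10}$. Bounding the relative entropy of each coordinate by its $\chi^2$ divergence gives
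$$I_t^K(U;X)\le\tfrac12dr^2(e^{4t/d}-1)\longrightarrow200\,t/\lambda^2.$$
Gaussian noise therefore hides the label until $t$ is of order $\lambda^2$.

**Exponentially many samples are needed.** This is an instance of the limitation identified in [25]. Let $X$ be uniform on $k=\lfloor e^{t/8}\rfloor$ orthonormal vectors. Let $Y$ be either an independent copy, or the image of $X$ under a fixed, uniformly drawn permutation.

In the first case $J_s=0$. In the second, for $s\ge2t/3$, the largest noisy coordinate identifies each vector with error at most $ke^{-s/4}$. Fano's inequality then gives $J_s\ge(1-o(1))t/8$ as $t\to\infty$. Conditionally on no value being repeated, the two samples have the same law. Their total variation distance is thus at most $N^2/k$.

**The information plane.** Theorem 3.1 applies with $X$ a hidden layer scaled into the unit ball, and $U$ the input or the label. So the code (3) reproduces both coordinates of the Gaussian-noise information plane, up to the distortions in (4), whatever the weights and activations. The second and third examples show two ways in which other hashes can depart from it. We make no claim about whether training causes compression.

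## 6. Conclusion

For bounded data, a number of noisy random projections linear in the resolution preserves the MI with every target variable, up to a small change of resolution and an exponentially small error. For a general noisy binary hash, the collision probability determines the retained information in the same sense. These results give dependence graphs a definite target in high dimension.

The sharp upper bounds require noise. For noiseless hashes we have only Theorem 3.5(c). Whether its quadratic gap can be narrowed for hyperplane hashes remains open.

## A. Distortion Proof

We treat the seed as part of a channel's output. This is harmless, because $I(U;S\mid W)=I(U;S,W)$. For a prior $\mu$ and a channel $Q$, write $\mu Q$ for the output law and $\mu\Psi=\int\Psi\,d\mu$. The capacity of $Q$ is the supremum of its input-output MI.

We use two elementary facts:
$$\chi^2(P\|P')\ge\frac{(P\phi-P'\phi)^2}{\operatorname{Var}_{P'}\phi},\tag{6}$$
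$$D(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-s)P+sP'\big)\frac{ds}s.\tag{7}$$
The first is Cauchy–Schwarz. The second follows from
$$\int_0^1\frac{s(p'-p)^2}{p+s(p'-p)}\,ds=p\log\frac p{p'}+p'-p.$$

### A.1 A Comparison Lemma

A *scheme* $\mathsf A=(\Psi,\lambda,Q)$ consists of a bounded feature map, a finite intensity and a channel of finite capacity. The observation $\mathsf A_\tau$ comprises $\sqrt\tau\,\Psi(X)+Z$ and a Poisson$(\lambda\tau)$ number of conditionally independent outputs of $Q$. Either part may be absent. Define the *rate* of the scheme by
$$R_{\mathsf A}(\mu_1,\mu_0):=\|\mu_1\Psi-\mu_0\Psi\|^2+\lambda\,\chi^2(\mu_1Q\|\mu_0Q).$$

**Lemma A.1.** *If $R_{\mathsf A}\le R_{\mathsf B}$ for all pairs of priors, then $I(U;\mathsf A_1)\le I(U;\mathsf B_1)$ for every law of $(U,X)$.*

*Proof.* Let $\mu$ be the law of $X$, and $\mu_U$ its conditional law given $U$. All error terms below are uniform over the law of $(U,X)$.

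Write $G_\tau$ for the Gaussian part of $\mathsf A_\tau$, and put $\rho=\sup\|\Psi\|$. Apply (6) to $\phi(z)=\langle z,\mu_1\Psi-\mu_0\Psi\rangle$, and then apply (7). This gives
$$D(\mu_1G_\tau\|\mu_0G_\tau)\ge\frac{\tau}{2(1+\tau\rho^2)}\|\mu_1\Psi-\mu_0\Psi\|^2.$$
Take $\mu_0=\mu$ and $\mu_1$ a point mass at $X$, and average. This proves the left inequality in
$$\frac{\tau V}{2(1+\tau\rho^2)}\le I(X;G_\tau)\le\frac{\tau V}2,\qquad V=\mathbb E\|\Psi(X)-\mu\Psi\|^2.$$
The right inequality follows by comparison with the Gaussian law centered at $\sqrt\tau\,\mu\Psi$. The same bounds hold conditionally on $U$. Subtracting them gives
$$I(U;G_\tau)=\frac\tau2\,\mathbb E\|\mu_U\Psi-\mu\Psi\|^2+O(\tau^2).$$

Now condition on the Poisson count $\nu$. When $\nu=1$, the information is $\mathbb E D(\mu_UQ\|\mu Q)+O(\tau)$. The event $\nu\ge2$ contributes $O(\tau^2)$, because $Q$ has finite capacity and $\mathbb E[\nu\mathbf 1_{\nu\ge2}]=O(\tau^2)$. Using (7) and $\int_0^1s\,ds=1/2$, we obtain
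$$I(U;\mathsf A_\tau)=\tau\,\mathbb E\int_0^1R_{\mathsf A}\big(\mu_U,(1-s)\mu_U+s\mu\big)\frac{ds}s+O(\tau^2).$$
Hence $I(U;\mathsf A_\tau)\le I(U;\mathsf B_\tau)+O(\tau^2)$.

By sufficiency, $n$ conditionally independent copies of $\mathsf A_{1/n}$ carry the same information as $\mathsf A_1$. Replace these copies by copies of $\mathsf B_{1/n}$, one at a time. At each step, apply the last inequality to the conditional law of $(U,X)$ given the other $n-1$ observations. By the chain rule, the total loss is $O(1/n)$. Let $n\to\infty$. ∎

**Lemma A.2.** *Let $Q$ have capacity at most $\epsilon\le1$, and let $f(n)$ be the MI between $U$ and $n$ conditionally independent outputs. If $\nu_\pm$ is Poisson with mean $(1\pm\epsilon/8)m$, then*
$$\mathbb Ef(\nu_-)-16e^{-\epsilon^2m/256}\le f(m)\le\mathbb Ef(\nu_+)+16e^{-\epsilon^2m/256}.$$

*Proof.* The increments of $f$ lie in $[0,\epsilon]$. The errors are therefore at most $\epsilon\,\mathbb E(\nu_--m)_+$ and $\epsilon\,\mathbb E(m-\nu_+)_+$. Use $x_+\le e^{ux}/u$ with $u=\epsilon/16$. Since $e^{\pm u}-1\le\pm u+u^2$ and $e^{-u}-1\le -u+u^2/2$, both $\mathbb Ee^{u(\nu_--m)}$ and $\mathbb Ee^{u(m-\nu_+)}$ are at most $e^{-u^2m}$. ∎

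### A.2 Divergence of One Measurement

Let $\mu_0,\mu_1$ be priors on the unit ball, and put $\zeta=\mu_1-\mu_0$. Define
$$M_k:=\Big\|\int x^{\otimes k}d\zeta(x)\Big\|^2=\iint(x\cdot x')^k\,d\zeta(x)\,d\zeta(x').$$
Define Hermite polynomials by
$$e^{uw\cdot x-u^2\|x\|^2/2}=\sum_kH_k(w;x)\frac{u^k}{k!}.$$
For standard Gaussian $w$, they satisfy
$$\mathbb E\,H_j(w;x)H_k(w;x')=\mathbf 1_{j=k}\,k!\,(x\cdot x')^k.\tag{8}$$
We also use Gaussian hypercontractivity [26, Chapter 5]: an element $F$ of the $k$th Wiener chaos satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.

**Lemma A.3.** *Let $Q$ be the channel $x\mapsto(w_1,b_1,S_1)$ of (3), with $\beta\le1/400$. There is an absolute constant $C_1\ge1$ such that*
$$(\kappa\beta-C_1\beta^2)M_1\le\chi^2(\mu_1Q\|\mu_0Q)\le(\kappa\beta+C_1\beta^2)M_1+\sum_{k\ge2}(C_1\beta)^kM_k.$$

*Proof.* Let $y$ be the input to the quantizer. Expectations and norms in this proof refer to the law at $x=0$, under which $w,y,b$ are independent and $y\sim N(0,1)$.

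For $x\ne0$, the variables $g=w\cdot x/\|x\|$ and $y$ are standard normal with correlation $\varrho=\sqrt\beta\|x\|\le1/20$ under the law at $x$. By Mehler's formula, the likelihood ratio of $(w,y)$ is
$$L_x=\frac{1}{\sqrt{1-\varrho^2}}\exp\Big(\frac{2\varrho gy-\varrho^2(g^2+y^2)}{2(1-\varrho^2)}\Big)=\sum_{k\ge0}\frac{\beta^{k/2}}{k!}H_k(w;x)H_k(y;1).$$
The likelihood ratio $\ell_x$ of the output is the conditional expectation of $L_x$. It has the same expansion with $H_k(y;1)$ replaced by
$$\psi_k=\mathbb E[H_k(y;1)\mid q(y,b),b].$$
The $\psi_k$ are independent of $w$, and $\mathbb E\psi_1^2=\kappa$.

Let $\Delta=\int\ell_x\,d\zeta=\sum_{k\ge1}\Delta_k$ be the resulting expansion, and put $\ell=\int\ell_x\,d\mu_0$. The divergence to be bounded is $\mathbb E[\Delta^2/\ell]$. By (8), hypercontractivity and conditional Jensen,
$$\|\Delta_k\|_p\le\big((p-1)\sqrt\beta\big)^kM_k^{1/2}.\tag{9}$$
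The same bound holds for the terms of $\ell$, with $M_k$ replaced by 1. Thus $\ell=1+\Lambda_1+\Lambda'$, where $\Lambda_1$ is linear in $w$, and
$$\|\ell-1\|_8\le C\sqrt\beta,\qquad\|\Lambda'\|_2\le C\beta.$$

The closed form of $L_x$ gives $L_x^{-1}\le\exp\big(\varrho(g^2+y^2)/(2(1-\varrho))\big)$. By Jensen's inequality,
$$\mathbb E\ell^{-4}\le\sup_x\mathbb EL_x^{-4}\le\sup_{\varrho\le1/20}\Big(1-\frac{4\varrho}{1-\varrho}\Big)^{-1}\le2.$$

Write $\Delta=\Delta_1+\Delta'$. Then
$$\mathbb E\Delta_1^2=\kappa\beta M_1,\qquad\|\Delta_1\|_4^2\le9\beta M_1,\qquad\mathbb E\Delta_1\Delta'=0.$$
Moreover $\mathbb E\Delta_1^2\Lambda_1=0$, because the integrand is odd in $w$. Consequently
$$|\mathbb E\Delta_1^2(\ell-1)|\le\|\Delta_1\|_4^2\|\Lambda'\|_2\le C\beta^2M_1.\tag{10}$$

For the lower bound, Cauchy–Schwarz and (10) give
$$\mathbb E\frac{\Delta^2}\ell\ge\frac{(\mathbb E\Delta\Delta_1)^2}{\mathbb E\Delta_1^2\ell}\ge\frac{(\kappa\beta)^2M_1}{\kappa\beta+C\beta^2}\ge(\kappa\beta-C\beta^2)M_1.$$
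If $M_1=0$, this bound is trivial.

For the upper bound, use $1/\ell=1-(\ell-1)+(\ell-1)^2/\ell$. Hölder's inequality and (10) give
$$\mathbb E\frac{\Delta_1^2}\ell\le\kappa\beta M_1+C\beta^2M_1+\|\Delta_1\|_4^2\|\ell-1\|_8^2\|\ell^{-1}\|_4\le(\kappa\beta+C\beta^2)M_1.$$
By orthogonality and Hölder's inequality,
$$\Big|\mathbb E\frac{\Delta_1\Delta'}\ell\Big|=\Big|\mathbb E\,\Delta_1\Delta'\,\frac{1-\ell}\ell\Big|\le C\beta M_1^{1/2}\|\Delta'\|_4\le C\beta^2M_1+C\|\Delta'\|_4^2.$$
Also $\mathbb E[\Delta'^2/\ell]\le C\|\Delta'\|_4^2$. Finally, (9) and Cauchy–Schwarz with weights $2^{-k}$ give
$$\|\Delta'\|_4^2\le\sum_{k\ge2}(18\beta)^kM_k.$$
Adding these bounds proves the lemma. ∎

The next lemma shows that one Gaussian observation accounts for each higher-order term.

**Lemma A.4.** *Let $G_s$ be the channel $x\mapsto\sqrt s\,x+Z$. For $k\ge1$ and $0<\theta\le1$,*
$$\chi^2(\mu_1G_{\theta k}\|\mu_0G_{\theta k})\ge(\theta/4)^kM_k.$$

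*Proof.* Put $s=\theta k$ and $\phi(z)=\int H_k(z;x')\,d\zeta(x')$. The generating function gives
$$\phi(\sqrt s\,x+Z)=\sum_{j=0}^k\binom kj s^{(k-j)/2}\int(x\cdot x')^{k-j}H_j(Z;x')\,d\zeta(x').$$
Only the term $j=0$ has nonzero mean. So the means of $\phi$ under the two output laws differ by $s^{k/2}M_k$.

Contracting a tensor with $x^{\otimes(k-j)}$ does not increase its norm, since $\|x\|\le1$. Therefore (8) gives, for every $x$,
$$\mathbb E\phi(\sqrt s\,x+Z)^2\le M_k\sum_j\binom kj^2s^{k-j}j!\le M_k\,k^k\sum_j\binom kj^2\le(4k)^kM_k.$$
Now apply (6). ∎

### A.3 Proof of Theorem 3.1

Assume $\beta\le\kappa\epsilon/(1920C_1^2)$. For fixed $w$ and $x$,
$$D\big(N(\sqrt\beta\,w\cdot x,\,1-\beta\|x\|^2)\,\big\|\,N(0,1)\big)\le\tfrac12\big(\beta(w\cdot x)^2+\beta^2\big).\tag{11}$$
Averaging over $w$ shows that $Q$ has capacity at most $\beta\le\epsilon$. So Lemma A.2 applies, and it suffices to treat Poisson numbers of measurements.

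*Lower bound.* Take $\lambda=(1-\epsilon/8)m$. By Lemma A.3, the scheme $(0,\lambda,Q)$ has rate at least
$$\lambda(\kappa\beta-C_1\beta^2)M_1\ge(1-\epsilon)tM_1.$$
The right side is the rate of the Gaussian scheme with $\Psi(x)=\sqrt{(1-\epsilon)t}\,x$. Lemmas A.1 and A.2 give the left inequality of (4).

*Upper bound.* Take $\lambda=(1+\epsilon/8)m$, and put
$$t_0=\lambda(\kappa\beta+C_1\beta^2),\qquad r=\frac{\kappa\epsilon}{480C_1},\qquad\theta=\frac{4C_1\beta}r.$$
Then $t_0\le(1+\epsilon/2)t$ and $\theta\le1$.

Let $\mathsf B$ observe $X$ at resolution $t_0$. In addition, for each $k\ge2$, let it make $\nu_k\sim\text{Poisson}(\lambda r^k)$ independent observations at resolution $\theta k$. This is a scheme: its channel draws $k$ with probability proportional to $r^k$, reveals $k$, and applies $G_{\theta k}$. That channel has finite capacity.

By Lemmas A.4 and A.3,
$$R_{\mathsf B}\ge t_0M_1+\lambda\sum_{k\ge2}r^k(\theta/4)^kM_k=t_0M_1+\lambda\sum_{k\ge2}(C_1\beta)^kM_k\ge\lambda\,\chi^2(\mu_1Q\|\mu_0Q).$$
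By Lemma A.1, the Poisson code therefore carries at most
$$I(U;\mathsf B_1)=\mathbb E\,I_{t_0+\theta\Gamma}(U;X),\qquad\Gamma=\sum_{k\ge2}k\nu_k.$$

It remains to bound $\Gamma$. Since $er\le1/2$ and $\lambda\le2m$,
$$\log\mathbb Ee^\Gamma=\lambda\sum_{k\ge2}r^k(e^k-1)\le30mr^2.$$
Our choices give $60mr^2\theta=\epsilon t/2$. By (1) and $x_+\le e^x$,
$$I(U;\mathsf B_1)\le I_{(1+\epsilon)t}(U;X)+\frac\theta2\,\mathbb E(\Gamma-60mr^2)_+\le I_{(1+\epsilon)t}(U;X)+e^{-30mr^2}.$$
Together with Lemma A.2, this proves (4).

For (5), A1 gives $I(S;S'\mid W,W')=I((S,W);(S',W'))$. First apply (4) to the code of $X$, with $U=(S',W')$. Then apply it to the code of $Y$, with $U=\sqrt{(1\pm\epsilon)t}\,X+Z$. ∎

*Proof of Corollary 3.2.* On the sphere, the stated code is a constant multiple of the unquantized code (3) with $\beta=t/(m+t)$. For large enough $C$, we have $\beta m\in[(1-\epsilon/3)t,\,t]$. Apply Theorem 3.1 with $\epsilon/3$ in place of $\epsilon$. ∎

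### A.4 Proof of Theorem 3.5

One bit, together with its seed, defines a channel $Q$ with
$$\chi^2(\mu_1Q\|\mu_0Q)=\mathbb E_h\frac{a^2(\mu_1h-\mu_0h)^2}{1-a^2(\mu_0h)^2}.$$
Since $\mathbb E_h(\mu_1h-\mu_0h)^2=\|\mu_1\Psi-\mu_0\Psi\|^2$, this divergence lies between $a^2$ and $a^2/(1-a^2)$ times $\|\mu_1\Psi-\mu_0\Psi\|^2$. Lemma A.1 gives (a). It also gives the first lower bound in (c), which is the case $a=1$.

Comparison with a uniform bit shows that the capacity is at most $a^2$. Thus (b) follows from (a) and Lemma A.2, because $(1+\epsilon/8)/(1-\epsilon/4)\le1+\epsilon$.

For the upper bound in (c), suppose first that $\eta<1/2$, and flip each bit with probability $\eta$. The clean code is a function of the noisy code and the flips, so at most $\lambda H_b(\eta)$ of information is lost. Apply (a) with $a=1-2\eta$, for which $a^2/(1-a^2)\le1/(2\eta)$. For $\eta=1/2$ the bound is trivial, since the code has entropy at most $\lambda\log2$ given its seed.

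For SimHash on unit vectors, $\mathbb E[w\operatorname{sign}(w\cdot x)]=\sqrt{2/\pi}\,x$. Bessel's inequality gives $\mathbb E_h(\mu_1h-\mu_0h)^2\ge(2/\pi)M_1$, and Lemma A.1 completes the proof. ∎

## B. Variance Proof

**Proof of Theorem 3.3.** Extend the seed to an infinite i.i.d. sequence. Let $\mathcal I_n$ be the MI carried by the first $n$ measurements for the realized seed, and put $D_n=\mathcal I_n-\mathcal I_{n-1}$.

By the chain rule and (11),
$$0\le D_n\le\beta(V_n+1),\qquad V_n=\int(w_n\cdot x)^2d\mu(x),$$
where $\mu$ is the law of $X$. Jensen's inequality gives $\mathbb Ee^{V_n/4}\le\sqrt2$. Splitting according to whether $V_n+1\le8\log m$, we obtain
$$\mathbb ED_n^2\le8\beta\log m\;\mathbb ED_n+C\beta^2/m.$$
The Efron–Stein inequality and exchangeability give $\operatorname{Var}\mathcal I_n\le n\,\mathbb ED_n^2$.

We have $\sum_n\mathbb ED_n\le I_0$. By the pigeonhole principle, there are deterministic integers
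$$(1-\epsilon)m\le n_-\le m\le n_+\le(1+\epsilon)m$$
with $\mathbb ED_{n_\pm}\le2I_0/(\epsilon m)$. Hence
$$\operatorname{Var}\mathcal I_{n_\pm}\le C\beta I_0\log m/\epsilon.$$

For every seed, $\mathcal I_{n_-}\le\mathcal I_m\le\mathcal I_{n_+}$. Apply Chebyshev's inequality to the two outer terms, and Theorem 3.1 to their means. The result follows from $\beta=t/(\kappa m)$ and $[(1-\epsilon)^2,(1+\epsilon)^2]\subset[1-3\epsilon,1+3\epsilon]$. ∎

## C. Optimum Dimension

**Proof of Theorem 3.4.** Suppose that $m<t/(240\epsilon)$. Terms $o(1)$ below tend to zero as $d\to\infty$, uniformly in such $m$ and in the law of $W$.

Put $n=d-1$. Let $\Theta,\Theta'$ be independent and uniform on the unit sphere of $\mathbb R^n$, and set
$$X_u=(\sqrt{1-u},\sqrt u\,\Theta),\qquad u\in\{1/2,1\}.$$
For fixed $s$,
$$D(\sqrt s\,\Theta+Z\,\|\,Z)\le\log\mathbb Ee^{s\Theta\cdot\Theta'}\to0.$$
It follows that $I_s(X_u;X_u)=us/2-o(1)$.

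Let $W_0$ consist of the last $n$ columns of $W$, and let $\sigma_1,\dots,\sigma_m$ be the eigenvalues of $W_0W_0^{\mathsf T}/n$. Put
$$\varphi(u)=\tfrac12\,\mathbb E\sum_i\log(1+u\sigma_i).$$
For fixed $W$, the MI equals $\frac12\sum_i\log(1+u\sigma_i)$ minus the divergence of the output from the Gaussian law with the same mean and covariance.

By data processing, that divergence is at most the divergence of $m$ coordinates of $\sqrt n\,\Theta$ from $N(0,I_m)$. These coordinates have density
$$c_{n,m}\big(1-\|z\|^2/n\big)_+^{(n-m-2)/2},\qquad c_{n,m}\to(2\pi)^{-m/2}.$$
Their divergence is thus at most $\log\big(c_{n,m}(2\pi)^{m/2}\big)+m(m+2)/(2n)=o(1)$. Hence
$$I(X_u;WX_u+Z\mid W)=\varphi(u)-o(1).$$

Apply the upper bound in (4) at $u=1/2$ and the lower bound at $u=1$. Since $\delta\le\epsilon t$, for large $d$ we get
$$2\varphi(1/2)-\varphi(1)\le5\epsilon t,\qquad\varphi(1)\ge t/4.$$

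With $z=\log(1+\sigma)$, one has $(1+\sigma/2)^2/(1+\sigma)=\cosh^2(z/2)$. By convexity of $\log\cosh$,
$$2\varphi(1/2)-\varphi(1)\ge m\log\cosh\frac{\varphi(1)}m\ge m\log\cosh\frac t{4m}.$$
Now use $\log\cosh x\ge\min(x,x^2)/3$ for $x\ge0$. If $t\ge4m$, we obtain $1/12\le5\epsilon$, contrary to $\epsilon<1/60$. Otherwise $t^2/(48m)\le5\epsilon t$, contrary to $m<t/(240\epsilon)$. ∎

## D. MSE Rate of the Ensemble

**Proof of Theorem 4.1.** Let $\hat p$ be the empirical law of $n$ samples from a law $p$ on at most $k=4^m$ points. Write
$$D(\hat p\|p)=\sum_i\Big(\hat p_i\log\frac{\hat p_i}{p_i}-\hat p_i+p_i\Big).$$
Each summand is nonnegative and at most the binary divergence $d_i$ between $\hat p_i$ and $p_i$. The Chernoff bound gives $\mathbb P(nd_i>u)\le2e^{-u}$, so $\|d_i\|_2\le2/n$. Therefore
$$\|D(\hat p\|p)\|_2\le2k/n.\tag{12}$$

Condition on the seeds of a batch. The estimator (2) is a signed sum of three empirical entropies. Since $H(p)-\mathbb EH(\hat p)=\mathbb ED(\hat p\|p)$, its bias from $n$ samples is at most $6k/n$.

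If $\hat p^{(1)}$ and $\hat p^{(2)}$ come from the two halves of a batch, then
$$0\le H(\hat p)-\tfrac12\sum_{j=1}^2H(\hat p^{(j)})=\tfrac12\sum_{j=1}^2D(\hat p^{(j)}\|\hat p)\le\tfrac12\sum_{j=1}^2D(\hat p^{(j)}\|p).$$
By (12), the difference computed from a level-$l$ batch has $L^2$ norm at most $12k2^{-l}$. These bounds do not depend on the seeds, so they also hold unconditionally.

The expectations of the levels telescope, and (2) vanishes on a single sample. So the bias of $\widehat I_{\rm ens}$ is that of a batch of size $2^L$, which is at most $12k/\sqrt N$.

For $N\ge81$ we have $n_l\ge N2^{-3l/2}/6$. The batches are independent, so
$$\operatorname{Var}\widehat I_{\rm ens}\le\sum_{l=1}^L\frac{144k^24^{-l}}{n_l}\le\frac{Ck^2}N.$$
The number of samples used is $\sum_ln_l2^l\le\frac N3\sum_{l\ge1}2^{-l/2}<N$. This proves the MSE bound.

The location of the estimated quantity follows from (5) with $\kappa=2/\pi$. Generating the seeds of a batch and encoding one sample each take $O(m(d_X+d_Y))$ operations, and there are at most $N$ batches. Storing the codewords in binary tries gives all the counts in $O(m)$ operations per sample. ∎
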